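# Tight Capacity Control of ReLU Neural Networks by Path Norm and Basis Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

The paths of a ReLU network depend on one another: their values are products and quotients of the values of $r$ basis paths. Capacity bounds in terms of the path norm ignore this dependency. We determine the capacity that remains when it is taken into account, up to a power of $\log r$, for every feedforward architecture and every norm budget above a quasi-polynomial threshold. Each basis path $e$ accounts for a certain number $M_e$ of paths. We prove that the networks with $\ell_1$ path norm at most $V$ have fat-shattering dimension
$$\tilde\Theta\Big(\sum_e\log\big(1+\min\{M_e,V\}\big)\Big)$$
at unit margin. The graph may be sparse or dense, of any depth, with any bottlenecks, skip edges and number of outputs. For the $\ell_q$ path norm with $q>1$, the same formula holds with $V$ replaced by $\infty$. The main step is a construction that makes a $1/\mathrm{polylog}(r)$ fraction of the degrees of freedom of an arbitrary graph usable at the same time, without letting the path norm grow exponentially with depth.

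## 1 Introduction

A ReLU network is unchanged when a hidden unit is rescaled, so it is natural to measure its capacity through the products of weights along its paths. Path norms (Neyshabur, Tomioka, and Srebro 2015) aggregate these products as if they were free parameters. They are not free: a network can have exponentially many paths, and all their values are generated by a small set of basis paths (Meng et al. 2019).

Zheng et al. (2019) argued that an accurate capacity measure should therefore count basis paths only, and they introduced the basis-path norm. Their generalization bound, however, is obtained by bounding the path norm from above, so it cannot improve on the path-norm bound from which it starts. Their underlying question remains: *given a graph and a bound on the path norm, what is the capacity once the dependency among paths is taken into account?*

We answer this question with an explicit quantity $\Psi(G,V)$, the *basis-path capacity*. It is a sum over the basis paths of the graph $G$. Each term is a number of bits, limited both by the norm budget $V$ and by the number of paths that the basis path accounts for. Theorem 1 bounds the capacity and the generalization error in terms of $\Psi$. Theorem 2, our main result, gives a matching lower bound on each individual graph. It also shows that, in the same range of $V$, an $\ell_q$ path norm with $q>1$ never reduces capacity by more than a polylogarithmic factor. This includes the $\ell_2$ norm used in Path-SGD (Neyshabur, Salakhutdinov, and Srebro 2015).

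The difficulty lies in the norm constraint. To use a deep graph fully, one must place many memories in series. In a general graph there is no spare channel around them, and if each multiplies the path norm by a constant, the total is exponential. We show how to share one channel among any number of memories at quasi-polynomial cost.

### 1.1 Related Work

For depth $L$ and input dimension $d$, networks with $\ell_1$ path norm at most $V$ have Rademacher complexity $O(V\sqrt{(L+\log d)/n})$ (Golowich, Rakhlin, and Shamir 2018; Barron and Klusowski 2019). Gonon et al. (2024) extended such bounds to general graphs and found the norms of trained networks to be enormous. Nakhleh and Nowak (2026) study the corresponding function spaces. These bounds do not depend on width and give capacity quadratic in $V$. We treat large $V$, where the graph matters. Neyshabur, Tomioka, and Srebro (2015) showed that layered networks admit no width-independent bound when $q>1$.

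Without a norm constraint, Bartlett et al. (2019) proved that networks with $W$ parameters have VC dimension $O(WL\log W)$, and constructed particular architectures that nearly attain this. Ou and Bölcskei (2024) and Deng, Shen, and Xiong (2026) give sharp covering-number bounds for layered networks with bounded weights. To our knowledge, no earlier norm-based bound is tight on every graph.

We use several known techniques:

- polynomial sign counting and bit extraction (Bartlett, Maiorov, and Meir 1998);
- sawtooth functions (Telgarsky 2016);
- grouping gates by a doubling count (Valiant et al. 1983);
- heavy paths (Sleator and Tarjan 1983);
- spanning trees with many leaves (Daligault and Thomassé 2009).

Our schedule for sharing a channel is modeled on the binary-counter method of Bentley and Saxe (1980).

## 2 Preliminaries

An *architecture* $G$ is a finite directed acyclic graph with no parallel edges or isolated nodes. Its $d$ sources are inputs, its sinks are outputs, and the other nodes are hidden. Each edge has its own weight, and each non-input node has a bias. We put $z_v=b_v+\sum_u w_{uv}y_u$, where $y_u=x_u$ at inputs and $y_u=\sigma(z_u)=\max(z_u,0)$ at hidden nodes. The network computes $f_w(x,o)=z_o$ for $x\in[-1,1]^d$ and each output $o$.

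The path vector $p$ lists the product of the weights along each input–output path. It also lists $b_v$ times this product for each path from a non-input node $v$ to an output. We study the classes
$$\mathcal F_{q,V}=\{f_w:\|p\|_q\le V\}.$$

The *fat-shattering dimension* $\mathrm{fat}_\gamma(\mathcal F)$ is the largest $n$ for which there are points $X_1,\dots,X_n$ and witnesses $s_1,\dots,s_n$ with the following property. For every $\varepsilon\in\{\pm1\}^n$, some $f\in\mathcal F$ satisfies $\varepsilon_i(f(X_i)-s_i)\ge\gamma$ for all $i$. This dimension governs uniform convergence (Alon et al. 1997).

We write $\mathrm{fat}=\mathrm{fat}_1$. Other margins are covered by $\mathrm{fat}_\gamma(\mathcal F_{q,V})=\mathrm{fat}(\mathcal F_{q,V/\gamma})$. The *pseudo-dimension* $\mathrm{Pdim}$ only requires the indicators of $f(X_i)>s_i$ to take all $2^n$ patterns.

Logarithms are in base 2, and $c,C$ denote positive absolute constants. We use two published results.

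**Fact 1** (Warren 1968; see Bartlett et al. 2019). For $s\ge1$ polynomials of degree at most $D\ge1$ in $k$ real variables, the vector recording which of them are positive takes at most $(11sD)^k$ values.

**Fact 2** (Mendelson and Vershynin 2003). Let $\mathcal F$ consist of functions bounded by 1, let $\mu$ be a probability measure, and let $0<t<1$. Every subset of $\mathcal F$ that is $t$-separated in $L_2(\mu)$ has at most $(2/t)^{C\,\mathrm{fat}_{ct}(\mathcal F)}$ elements.

In constructions we let a unit compute $\max(z_v,\vartheta_v)$ or $\min(z_v,\vartheta_v)$ for a threshold $\vartheta_v$. These equal $\vartheta_v\pm\sigma(\pm(z_v-\vartheta_v))$, and the outer affine map is absorbed by later units. Define the *cost* by $P_v=1$ at inputs and
$$P_v=|b_v|+2|\vartheta_v|+\sum_u|w_{uv}|P_u .$$
By induction, $P_v$ bounds $|\vartheta_v|$ plus the $\ell_1$ norm of the paths ending at $v$ in the resulting ReLU network.

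## 3 Basis-path Capacity

In this section we define the capacity measure and prove the upper bound.

### 3.1 The Definition of Basis-path Capacity

Choose one incoming *skeleton* edge at each hidden node. Let $B$ be the set of remaining edges, and let $r=|B|$. For $e\in B$, form a path by following the skeleton from an input to the tail of $e$, traversing $e$, and continuing to any output.

These $r$ paths form a basis. Their incidence vectors are unitriangular on $B$ and hence independent. They span all paths because, by flow conservation, a combination of paths that vanishes on $B$ vanishes everywhere.

Let $M_v$ be the number of paths from $v$ to the outputs, with $M_o=1$ at an output. Put $M_e=M_v$ when $e$ enters $v$. Then $M_e$ counts the input–output paths whose first non-skeleton edge is $e$. In particular, $\sum_{e\in B}M_e$ is the total number of input–output paths.

**Definition 1.** For $1\le V\le\infty$, the *basis-path capacity* is
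$$\Psi(G,V)=\sum_{e\in B}\log\big(1+\min\{M_e,V\}\big).$$

This does not depend on the skeleton, and one backward pass computes it.

From now on, $N=2^\lambda$ is the least power of two that is at least $2^{10}r$. Thus $\lambda=\Theta(\log 2r)$.

We next describe dependency in terms of the graph. A *link* from $u$ to $v$ consists of a *main path* from $u$ to $v$ and a detour. The detour joins two nodes of the main path and is otherwise disjoint from it. A link exists exactly when there are two distinct paths from $u$ to $v$. A *chain* is a series of links with *junctions* $v_0,v_1,\dots$.

The *level* $k_v$ is the largest number of links in a chain starting at $v$. Let $n_v$ count the nodes of level $k_v$ from which $v$ is reachable, including $v$. The *sublevel* is
$$\ell_v=\lambda(k_v+1)-\lfloor\log n_v\rfloor .$$

**Proposition 1.** *In a directed acyclic graph with fewer than $N$ nodes and fewer than $N$ edges, possibly parallel, the following hold.*

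1. *Levels and sublevels do not increase along edges, and $\lambda k_v<\ell_v\le\lambda(k_v+1)$.*
2. *At most one edge enters a node from its own sublevel.*
3. *$2^{k_v}\le M_v\le N^{k_v+1}$.*
4. *Every $v$ starts a chain whose junctions have levels $k_v,k_v-1,\dots,0$.*

The proof is in the supplementary section.

### 3.2 Generalization Error Bound by Basis-path Capacity

**Theorem 1.** *For every architecture and $1\le V\le\infty$,*
$$\mathrm{fat}(\mathcal F_{1,V})\le C\,\Psi(G,V)\log^2(2r).$$
*Moreover, given $n$ i.i.d. examples $(X_i,Y_i)$ with $Y_i\in\{\pm1\}$, with probability at least $1-\delta$ every $f\in\mathcal F_{1,V}$ satisfies*
$$\mathbb P\big(Yf(X)\le0\big)\le\frac1n\sum_{i=1}^n\mathbb I\big(Y_if(X_i)\le1\big)+C\sqrt{\frac{\Psi(G,V)\log^2(2r)+\log(1/\delta)}{n}} .$$

**Proof of Theorem 1.** Write $\Psi=\Psi(G,V)$. We construct a class $\hat{\mathcal F}$ with $\mathrm{Pdim}(\hat{\mathcal F})\le C\lambda^2\Psi$ that approximates every member of $\mathcal F_{1,V}$ uniformly within $1/3$. This gives the first claim. The second follows from the VC inequality for the events $\mathbb I(\hat f(X)>Y/2)\ne\mathbb I(Y=1)$.

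*Step 1 (removing nodes of in-degree one).* Keep only the inputs, the outputs and the hidden nodes of in-degree at least two. Trace each edge $e$ entering a kept node $v$ back to the nearest kept node $u$, and add the bias of $v$ to one such edge.

The contribution of $e$ is a composition of affine maps and ReLUs applied to $z_u$, where $z_u=x_u$ at inputs. It therefore has the form
$$\min\{h_e,\max\{l_e,\alpha_ez_u+\beta_e\}\},\qquad l_e\le h_e .$$
We treat these four parameters as independent across edges. The reduced graph has the same numbers $M_v$. The in-degree of each node is at most twice the number of edges of $B$ entering it, so there are at most $2r$ edges. Below, levels refer to this graph.

*Step 2 (rounding).* Skip this step if $V=\infty$. Rescale the original network so that $|b_v|+\sum_u|w_{uv}|\le1$ at hidden nodes, as in Barron and Klusowski (2019). After dividing the outputs by $V$, the same holds at the outputs. All values now lie in $[-1,1]$. We may take all reduced parameters in $[-2,2]$, with $\sum_e|\alpha_e|\le1$ at each node.

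On edges whose head has $M_v>V$, round all four parameters toward zero to multiples of $1/(12rV)$. Each edge introduces error at most $1/(6rV)$, and errors are not amplified. After multiplying back by $V$, the total error is at most $1/3$.

Let $\hat{\mathcal F}$ be the class in which these edges are rounded and the others are free. Each rounded edge has at most $(CrV)^4$ settings, so there are at most $2^{C\lambda\Psi}$ settings in total.

*Step 3 (counting patterns).* Fix the rounded parameters and $n$ points with witnesses. The nodes with $M_v>V$ are closed under predecessors, so their values are now fixed. The *state* of a free edge at a point records which of its three pieces is used.

We reveal states in decreasing order of the sublevel $j$ of the head. Let $p_j$ count the parameters of free edges whose head has sublevel at least $j$. Given the states above $j$, every $z_u$ with $\ell_u>j$ is a known polynomial of degree at most $N$ in these parameters.

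First reveal the states of the edges entering sublevel $j$ from above. This takes two polynomial signs per edge and point.

By Proposition 1(2), the edges inside sublevel $j$ trace a single path backward from any node $u$. The polynomial $z_u$ is determined by the last saturated edge on this path and the side on which it saturates, or by the absence of such an edge. Hence $z_u$ is one of at most $4r+1$ known polynomials. For each edge inside the sublevel, reveal its two signs for every candidate and every point. This determines the remaining states in topological order.

Each of these two operations involves at most $nN^2$ polynomials, so it has at most $(11nN^3)^{p_j}$ outcomes by Fact 1. The final comparison with the witnesses contributes a factor of at most $(11nN^3)^{p_1}$.

*Step 4.* By Proposition 1, a free edge entering $v$ contributes $4\ell_v\le8\lambda\log(1+M_v)$ to $\sum_jp_j$. Thus $\sum_jp_j\le C\lambda\Psi$, and shattering requires $n\le C\lambda\Psi\log(nN)$. Since $\Psi\le N^2$, we obtain $n\le C\lambda^2\Psi$. $\Box$

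## 4 Tightness on Every Architecture

In this section we show that no graph admits a substantially better bound.

### 4.1 The Lower Bound

**Theorem 2.** *There is an absolute constant $C$ such that, for every architecture and every $V\ge2^{C\log^3(2r)}$,*
$$\mathrm{fat}(\mathcal F_{1,V})\ \ge\ \frac{\Psi(G,V)}{C\log^{15}(2r)} .$$
*For each $1<q\le\infty$ and the same range of $V$,*
$$\mathrm{fat}(\mathcal F_{q,V})\ \ge\ \frac{\Psi(G,\infty)}{C_q\log^{15}(2r)},$$
*where $C_q$ depends only on $q$.*

Both bounds match Theorem 1 up to a power of $\log r$. We note three consequences in this range of $V$.

1. A fully connected network with one output, constant hidden width $H\ge\max(d,2)$ and depth $L\ge3$ has capacity $\tilde\Theta(r\min\{L,\log V\})$.
2. Consider $L$ units in a line, each also reading all $d$ inputs. Every $M_e$ equals 1, so the capacity is $\tilde\Theta(dL)$ whatever $V$ is. The general VC bound gives $\tilde O(dL^2)$.
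3. Take the uniform distribution on a largest shattered set with its witnesses, and the loss $\min(1,\sigma(f(X)-s))$. For $n\le\mathrm{fat}/2$, some $f$ has zero training loss and test loss at least $1/2$. So uniform generalization requires $\tilde\Omega(\Psi)$ examples.

The proof uses two propositions. The first routes many signals through disjoint chains, and is proved in the supplementary section.

**Proposition 2.** *Fix integers $T_0>\dots>T_J\ge0$, and call the passage from level $T_{j-1}$ to level $T_j$ round $j$. Place fewer than $N$ tokens on nodes. For each round there is a family of vertex-disjoint chains with junction levels $T_{j-1},T_{j-1}-1,\dots,T_j$, and for each token there is a path to a sink, such that the following holds. For all but at most $\lambda$ of the rounds starting at or below the token's level, its path contains the whole main path of a chain in that round's family.*

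We call the exceptional rounds *bad* for the token. The second proposition is the core of the argument.

**Proposition 3 (encoder).** *Let $G'$ be an architecture with at most $N/100$ nodes and at most $N/100$ edges, whose sinks are also units with thresholds. Suppose that $\rho=\sum_v(\mathrm{indeg}(v)-1)\ge1$, where the sum is over non-source nodes. Put $\xi=2^{-C_1\lambda^3}$ for a suitable absolute constant $C_1$.*

*There are an integer $m$ with $c\rho/\lambda^6\le m\le N$, sinks $o_1,\dots,o_m$, continuous curves $x_1,\dots,x_m:[0,1]\to[-1,1]^d$, and networks indexed by $a\in[0,1]^m$ with the following properties. The types and thresholds of the units do not depend on $a$, and:*

1. *Every sink has cost at most $N^3$, and has values in $[0,N]$ on the curves.*
2. *On the curves, $|y_o(x;a)-y_o(x;a')|\le\|a-a'\|_1$ for every sink $o$.*
3. *On the curve $x_i$, the value $y_{o_i}$ does not depend on $a_j$ for $j<i$. It increases in $a_i$, with difference quotients at least $\xi$.*
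4. *$|y_{o_i}(x_i(1);0)-y_{o_i}(x_i(0);0)|\ge\xi$.*

We also use the fact that a link can compute any nonnegative continuous function with two linear pieces of a nonnegative value $y$. Since there are no parallel edges, one of its two arms has an interior node. That node computes $\max(y,\vartheta)$, the node where the arms meet takes an affine combination, and all other nodes copy.

**Proof of Theorem 2.**

*Step 1 (reductions).* Shorten every run of hidden nodes of in-degree and out-degree one to a single node. The removed nodes can copy with weight 1 and bias 0, so this changes neither $\Psi$ nor the path norm of a construction. At most $2r$ hidden nodes have in-degree or out-degree above one, and suppressing all other hidden nodes would leave at most $3r$ edges. So the shortened graph has at most $7r\le N/100$ nodes and at most $6r$ edges.

Consider $q=1$ first. Every term of $\Psi$ lies in $[1,N)$. Grouping the terms dyadically gives $\psi\ge1$ and $B'\subseteq B$ such that each term indexed by $B'$ is at least $\psi$, and
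$$\psi|B'|\ge\Psi/(2\lambda).$$

*Step 2 (few bits per basis path).* Suppose $\psi<C_3\lambda^5$, where $C_3$ is a large constant. Then $\Psi\le Cr\lambda^6$. If there are at least $r/2$ outputs, their biases shatter that many points with path norm at most $r$.

Otherwise $\rho\ge r/2$, and we apply Proposition 3 to $G$. For distinct $a,a'\in\{0,1\}^m$, let $i$ be the last index at which they differ. By property 3, the values of $y_{o_i}$ at $x_i(0)$ differ by at least $\xi$. Hence so do the pre-activations $z_{o_i}$, which are the actual outputs of $G$.

These $2^m$ networks have path norm at most $N^4$. After division by $N^4$, they lie in $\mathcal F_{1,1}$ and are $\xi/N^5$-separated in $L_2$ of the uniform measure on the points $(x_i(0),o_i)$. For $V\ge N^5/(c\xi)$, Fact 2 gives
$$\mathrm{fat}(\mathcal F_{1,V})\ge cm/\lambda^3\ge cr/\lambda^9\ge c\Psi/\lambda^{15}.$$

*Step 3 (separating encoder and decoders).* Now suppose $\psi\ge C_3\lambda^5$. By Proposition 1(3), the heads of the edges in $B'$ have level at least $k=\lfloor\psi/(2\lambda)\rfloor$. Place a token at the head of each of these edges. Apply Proposition 2 to $2\lambda$ consecutive rounds, starting at level $k$, each of length $\kappa=\lfloor k/(2\lambda)\rfloor$.

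Some round, starting at a level $T$, is bad for at most half of the tokens. Write $v_0,\dots,v_\kappa$ for the junctions of any one of its chains. We divide the graph into three parts.

- The encoder $G'$ consists of the nodes $v_0$ and all their ancestors, with all edges among them, together with the main paths from $v_0$ to $v_1$. Its sinks are the nodes $v_1$, and $\rho\ge|B'|/2$.
- The decoders are the links from $v_1$ to $v_{\kappa-1}$.
- From each $v_{\kappa-1}$, follow the main path to $v_\kappa$ and then any path to an output. In the union of these paths, keep one outgoing edge per non-output node, with weight 1.

Decoder nodes have levels strictly between $T-\kappa$ and $T$, and the chains are disjoint. Hence the three parts meet only at the nodes $v_1$ and $v_{\kappa-1}$. Set all unused parameters to zero. Each output is then a sum of decoder values.

*Step 4 (decoding).* Apply Proposition 3 to $G'$. Fix $1\le n\le N$, and put
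$$K=2/\xi,\qquad \varrho=1/(4N^3),\qquad \mu=\varrho/(2KN^2),\qquad S_j=(2/\mu)(8/\xi)^{j-1}.$$
Divide $[1-\varrho,1]$ into $n$ equal intervals $Z_1,\dots,Z_n$. Let $\varphi$ be continuous, zero on $[0,1-\varrho]$, and of slope $S_j$ on $Z_j$. With $D(y)=\mathrm{dist}(y,2\mathbb Z)$, the decoder of the sink $o$ computes
$$F_o(y)=4D\big(\varphi(D(Ky+\phi_o))\big)$$
for a phase $\phi_o\in[0,2)$.

On $[0,2^h]$, the function $D$ is the composition of the maps $y\mapsto\min(y,2^j-y)$ for $j=h,\dots,1$. The function $\varphi$ is a composition of $n$ two-piece maps. Each of the former maps multiplies the cost by at most 3, and each of the latter by $2^{O(\lambda^3)}$. All added constants are $2^{O(n\lambda^3)}$. So $F_o$ needs at most $C_2n\lambda^3$ links and has cost at most $2^{C_2n\lambda^3}$.

Choose the phases independently and uniformly. By property 4 and continuity, the curve $x_i$ has a first point $x_{ij}$ at which $D(Ky_{o_i}(x_{ij};0)+\phi_{o_i})$ is the midpoint of $Z_j$. This point depends only on the phase $\phi_{o_i}$.

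For $o\ne o_i$, the value $D(Ky_o(x_{ij};0)+\phi_o)$ is therefore uniform on $[0,1]$. By a union bound over at most $N^3$ triples $(i,j,o)$, we can fix phases for which all these values are at most $1-2\varrho$.

Restrict $a$ to $[0,\mu]^m$. By property 2, each $Ky_o$ moves by at most $\varrho/(2N)$. At $x_{ij}$, all decoders except that of $o_i$ thus output zero, and the inner $D$ of $o_i$ stays in $Z_j$. The argument of its outer $D$ is monotone in $a_i$, with absolute difference quotients between $2S_j$ and $2S_j/\xi$.

Consequently, every interval of values of $a_i$ of length $2/S_j$ contains an interval of length $\xi/(4S_j)=2/S_{j+1}$ on which $F_{o_i}\le1$. It also contains one on which $F_{o_i}\ge3$.

Starting from $[0,\mu]$ and nesting these intervals, we can choose $a_i$ to realize any labels at $x_{i1},\dots,x_{in}$. We choose $a_m,a_{m-1},\dots,a_1$ in turn. By property 3, no choice disturbs the labels already fixed. Pair $x_{ij}$ with the output that receives $F_{o_i}$. These $mn$ points are shattered with margin 1 around the witness 2.

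*Step 5 (norms).* Take $n=\lfloor(\kappa-2)/(C_2\lambda^3)\rfloor$, which is at least $c\psi/\lambda^5$ when $C_3$ is large. Unused links copy. The path norm is at most $N2^\kappa\le2^\psi-1\le V$, and
$$mn\ge c\psi|B'|/\lambda^{11}\ge c\Psi/\lambda^{12}.$$

For $q>1$, repeat the proof with $\Psi(G,\infty)$, letting $C_3$ depend on $q$. Step 2 applies because $\|p\|_q\le\|p\|_1$.

In Step 5, spend only $\kappa'=\lfloor(1-1/q)(\kappa-2)/2\rfloor$ links on $F_o$, at cost at most $2^{\kappa'}$. Let each remaining decoder link compute $y/2+y/2$ through its two arms, with zero biases. Such a link preserves the function and multiplies the $\ell_q$ norm of the paths through the chain by $2^{1/q-1}$. There are at least $(\kappa-2)/2$ such links, so $\|p\|_q\le N\le V$. $\Box$

### 4.2 An Encoder with Small Path Norm

We first describe the idea behind Proposition 3. A scalar address $t$ is copied through the graph along weights close to 1. All other weights are tiny, so the path norm stays small.

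Tiny weights can repeatedly switch a unit when the copied signal is constant and sits at the unit's threshold. Each stage of the network therefore flattens all addresses up to its own. This would erase what earlier stages wrote, so before each stage we reflect small values past its threshold, using slope $-1/N$.

A reflection costs almost no norm, but it weakens the signal. We space the stages as in a binary counter, so that a signal is reflected only polylogarithmically often, however many stages there are.

**Proof of Proposition 3.** Call a node of in-degree at least two a *merge node*, and let $U$ be the number of merge nodes. All levels refer to $G'$.

*Step 1 (a construction with $m\ge U/5$).* By Lemma A in the supplement, we can give each non-source node a parent among its in-neighbors so that $m\ge U/5$ non-source nodes are childless. List these as $b_1,\dots,b_m$ in topological order. Let $L_v$ count those in the subtree of $v$.

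Give the parent edge $(u,v)$ weight $L_v$ if $u$ is a source, and $L_v/L_u$ otherwise. Give one outgoing edge of each non-sink $b_i$ weight 1, and all other edges weight 0. The outgoing weights of every hidden node sum to 1. Hence the paths from $b_i$ to any node have total weight at most 1, and those to some sink $o_i$ have total weight at least $1/N$.

Set all sources to $t\in[0,1]$. The node $b_i$ has bias $a_i/(2N^2)$ and computes $\min(z_{b_i},\vartheta_i)$, where $\vartheta_i$ is the value of $z_{b_i}$ at $t=i/m$ and $a=0$. The other nodes are ReLUs without bias. Each $z_{b_i}$ is nondecreasing in $a$, and increases in $t$ at rate at least 1 through the parent edges.

Let $x_i$ run over $(i-1)/m\le t\le(i-\frac12)/m$. On this range, $b_j$ is constant for $j<i$. For $j\ge i$ it outputs its argument, since the biases add at most $m/(2N^2)\le1/(2m)$. Properties 2–4 follow, even with $1/(2N^3)$ in place of $\xi$. Values are at most $m+1$ and costs at most $m+m(1+2m)$, which gives property 1.

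The remaining steps handle the case in which $U$ is small.

*Step 2 (choosing the stages).* By Proposition 1(2), at least $\rho$ edges $(u,b)$ enter a merge node and have $\ell_u>\ell_b$. We call them *chords*, and we will repeatedly discard some of them.

Assign to each chord the least power of two $\kappa\ge32$ with $\ell_u-\ell_b\le\kappa\lambda/8$. Keep the chords with the most common of these at most $\lambda$ values.

Place *cuts* at half-integer sublevels, spaced $\kappa\lambda$ apart, with a uniformly random offset. A chord crosses a cut with probability $(\ell_u-\ell_b)/(\kappa\lambda)\ge1/(32\lambda)$. Fix an offset attaining the average, and keep the crossing chords.

To a cut $\chi$, associate the round from level $T=\lfloor\chi/\lambda\rfloor+\kappa/2$ to level $T-\kappa$. These rounds are consecutive. Both ends of a chord crossing $\chi$ have level within $\kappa/8$ of $\lfloor\chi/\lambda\rfloor$.

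Apply Proposition 2 to the rounds that end at a nonnegative level, with a token at the head of each chord. The final round, which extends below level 0, is declared bad for all tokens from earlier rounds.

Select each round that contains a chord independently with probability $1/(4\lambda)$. Keep a chord if its own round is selected and none of its at most $\lambda+1$ bad rounds is selected. This has probability at least $1/(8\lambda)$, so some selection leaves $c\rho/\lambda^3$ chords.

The selected rounds are the *stages* $s=1,2,\dots$, numbered from the input side. There are fewer than $N$ of them. Stage $s$ has top level $T_s$ and cut $\chi_s$.

*Step 3 (routes and parents).* Let $\mathcal U$ be the union of the paths of the remaining tokens. In each stage, a token from an earlier stage traverses the main path of a chain. The part of this path with levels strictly between $T_s-\kappa$ and $T_s$ is a *strand*. Distinct strands are disjoint. Every edge of $\mathcal U$ that goes from level at least $T_s$ to a level below $T_s$ enters the first node of a strand along its main path.

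Let each strand node keep its outgoing edge on the main path. Let every other non-sink node of $\mathcal U$ keep any one outgoing edge of $\mathcal U$. This gives a forest $R$ directed toward the sinks. The *route* of a node is its path in $R$. The route of a chord's head traverses a whole strand in every later stage.

Give each non-source node $v$ a *parent* $\pi(v)$ as follows.

- On a strand, take its predecessor on the main path.
- Otherwise, if edges of $R$ enter $v$, take the tail with the largest subtree in $R$.
- Otherwise, take any in-neighbor.

An edge of $R$ that is not a parent edge is *light*. The route of a chord's head enters a strand by a light edge at most once, in its own stage. Every other light edge at least doubles the subtree size. So the route has fewer than $\lambda$ light edges.

Keep the chords whose heads have the most common number $J$ of light edges on their routes. A light edge is *live* if it lies on one of these routes. No live edge enters a node whose own route has $J$ light edges.

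*Step 4 (gates and their feet).* The *ramps* of stage $s$ are the nodes with $\ell_v>\chi_s$ and $k_v\le T_s-4$. They include the tails of its chords. No live edge enters a ramp, because earlier routes follow strands and the routes of stage $s$ start below the cut.

From the head $b$ of a chord, walk backward along parent edges of $R$ for as long as the nodes stay below the cut. Let $b^*$ be the last node reached. Keep either the chords with $b^*\ne b$ or those with $b^*=b$, whichever are more numerous.

**Case $b^*\ne b$.** Call $b^*$ the *foot* of $b$. In each stage, number the ramps by distinct integers in $[1,N)$ that increase along parent edges. Give the feet the number $N$.

**Case $b^*=b$.** If $b$ is on a strand, its parent is a ramp, since the strand visits every level of the stage. If $b$ is not on a strand, no edge of $R$ enters it: such an edge would start below the cut and force $b^*\ne b$. We then make the tail of one of its chords its parent.

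Among the ramps that are in-neighbors of $b$ and descend from $\pi(b)$ along parent edges, including $\pi(b)$ itself, choose a deepest one. Make it the new parent and call it the foot of $b$. If $b$ is on a strand, reroute the strand along these parent edges.

No tail of a chord into $b$ is now a proper descendant of the foot. Consider the left-to-right and right-to-left preorders of the parent forest on the ramps. Each tail is at or before the foot in at least one of them. Number the ramps of each stage by the better order, and keep the chords for which this holds.

In both cases, $c\rho/\lambda^4$ chords remain. Their heads are the *gates*. Each gate is joined to its foot by a path of parent edges that no live edge enters. The numbers of the tails of its chords are at most the number of its foot.

*Step 5 (windows).* A gate is *active* in a dyadic interval $I\subseteq\{1,\dots,N\}$ if each half of $I$ contains the numbers of at least two tails of its chords. By Lemma B, a gate with $h$ chords is active in at least $h/(\lambda+1)-1$ intervals. There are at most $U$ gates.

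So either $U\ge c\rho/\lambda^5$, and Step 1 finishes the proof, or some interval length gives $m\ge c\rho/\lambda^6$ active pairs $(b_i,I_i)$. The intervals of this length are the *windows*, and they are disjoint. Each pair uses at least four chords, so $m\le N$.

Fix a topological order in which sublevels do not increase, and index the pairs in the order of their gates. Let $\mu_i$ be the last integer in the left half of $I_i$, and put $t_i^*=\mu_i+1-i/N$.

*Step 6 (the network).* Let $\nu(j)$ be the exponent of 2 in $j$. For $1\le j\le N$ and $0\le s\le N$, put
$$g_j=N^{-3(\lambda+1-\nu(j))},\qquad \tau_s=\sum_{j\le s}g_j .$$
Also put
$$\zeta=N^{-3(\lambda+2)},\quad \beta=\zeta/N^2,\quad \xi_0=\tfrac14\beta^\lambda N^{-2\lambda^2},\quad \omega=\xi_0/4,\quad \eta=\omega\zeta/N^3 .$$
These five numbers are at least $2^{-O(\lambda^3)}$, and $\zeta\le g_j/N^3$. Stage $s$ uses the addresses
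$$t=\tau_s+\zeta\hat t/N,\qquad 0\le\hat t\le N .$$

The *era* of a node $v$ is the number of stages with $T_s>k_v$. A node of era $s$ has threshold $\vartheta_v=\tau_s$, with two exceptions. A ramp or foot with number $j$ has threshold $\tau_s+\zeta j/N$. A gate has the threshold of its foot.

A source receives the input $\max(t,\vartheta_v)$. The other nodes, except those in the reflectors defined next, compute
$$y_v=\max\Big\{y_{\pi(v)}+\beta\sum_{(u,v)\text{ live}}(y_u-y_{\pi(v)})+h_v,\ \vartheta_v\Big\}.\tag{1}$$

Each strand of stage $s$ begins with a *reflector*. It copies the value of the strand's predecessor up to the junction $v_1$. The next two links of the chain then apply
$$y\longmapsto(1+1/N)\max(y,\tau)-y/N,$$
first with $\tau=\tau_s-g_s/2$ and then with $\tau=\tau_s$. This map fixes $y\ge\tau$ and sends $y<\tau$ to $\tau+(\tau-y)/N$.

Reflector nodes have levels from $T_s-3$ to $T_s-1$, so they are not ramps, feet or gates. The predecessor of the strand has level $T_s$. It therefore has era $s-1$ and is not in a reflector.

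The term $h_v$ is zero except at gates, where $h_b=\sum_{i:b_i=b}h_i$. To define $h_i$, choose two tails numbered in each half of $I_i$, and take a linear combination of the four values $y_u-\vartheta_u$. We require that, when $y_u=\max(t,\vartheta_u)$, it vanishes outside the two outer thresholds and equals
$$\eta\big(\alpha_i(\hat t-t_i^*)+a_i/(2N)\big)\tag{2}$$
between the two inner thresholds. Here $\alpha_i\in\{1,2\}$ will be chosen later.

Linear interpolation gives such a combination with coefficients at most $6N^2\eta/\zeta$ in absolute value. So the absolute values of all chord weights sum to at most $\omega$. If an edge has several roles, its weights add, and we analyze the roles as separate edges.

At each node, the absolute incoming weights sum to at most $1+2/N$. Hence the paths between any two nodes have total absolute weight at most 2, and all costs are at most $N$.

The curve $x_i$ runs over $t_i^*\le\hat t\le t_i^*+1/(2N)$ in the stage of $b_i$.

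*Step 7 (values up to the addressed stage).* Fix an input on $x_i$, and let $s_0$ be the stage of $b_i$. By induction, every node of level at least $T_{s_0}-3$ has value $t$. Indeed, its threshold is at most $t$, all earlier $h_j$ vanish, and the reflectors fix $t$. The ramps of stage $s_0$ then have values $\max(t,\vartheta_u)$, since their thresholds increase along parent edges.

Thus $h_j=0$ for pairs in earlier stages or in other windows of stage $s_0$. In the same stage and window, (2) gives $h_j\le0$ for $j<i$ and $h_j\ge0$ for $j\ge i$.

A gate $b_j$ in this window with $j<i$ outputs exactly its threshold. In the case $b^*=b$, its parent is its foot, whose value equals that threshold. In the case $b^*\ne b$, induction shows that all nodes preceding $b_i$ have value at most $\tau_{s_0}+\zeta$, which is that threshold. So no value depends on $a_j$ for $j<i$.

*Step 8 (values in later stages).* Call the values obtained with $\beta=0$ and $h=0$ the *baseline*. Put
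$$E_j=[\tau_j+2\zeta,\ \tau_j+g_{j+1}/4].$$
We claim that the baseline of a node of era $s\ge s_0$ is at most $\tau_s+\zeta$, or lies in $E_j$ for some $j$ with $s\le j<N$.

This holds in era $s_0$, and rule (1) preserves it. Consider a reflector of stage $s>s_0$. Its input is at least $\tau_{s-1}$, so by induction there are two possibilities.

- The input lies in $E_j$ with $j\ge s$. Then all nodes of the reflector copy it.
- The input lies in $[\tau_{s-1},\tau_{s-1}+g_s/4]$. We then say that the reflector *fires*. Both reflections act, and the output lies in $\tau_s+[g_s/(4N),g_s/(2N)]$. Each intermediate value equals the output or is at most $\tau_s$.

In the second case, put $j=s+2^{\nu(s)}-1<N$. All integers in $(s,j]$ have smaller $\nu$ than $s$, whereas $\nu(j+1)>\nu(s)$. Hence $\tau_j-\tau_s\le g_s/N^2$ and $g_{j+1}\ge g_s$, so the output lies in $E_j$.

This proves the claim. It also shows that a strand of stage $s>s_0$ has baseline at least $\tau_s+2\zeta$ after its reflector.

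All baseline values lie in $[0,1/2]$. Evaluate the omitted terms at the baseline and propagate them through the network. This shows that the actual values differ from the baseline by at most
$$2(N\beta+\omega)\le\zeta/2.\tag{3}$$
Property 1 follows. Changing $a_j$ by $\Delta$ changes $h_j$, at fixed tail values, by at most $\omega|\Delta|$. This gives property 2.

*Step 9 (the signal survives).* Let $o_i$ be the end of the route of $b_i$. We check that every node of this route governed by (1) outputs the first argument of the maximum.

- A gate of stage $s_0$ on the route has $h\ge0$ by Step 7. Its parent's value is at least the threshold of its foot, which is its own threshold.
- The route meets no ramp of stage $s_0$, since it starts below the cut. It meets no foot of that stage either, since neither a live edge nor a parent edge of $R$ enters a foot from below the cut.
- A ramp, foot or gate of a later stage $s$ on the route lies on a strand. Its value exceeds $\tau_s+\zeta$ by (3).
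- Any other such node of era $s$ averages values from era $s$. These come from rule (1) or from the end of a reflector, so they are at least its threshold $\tau_s$.

The same reasoning applies to the baseline. The light edges divide the route into at most $\lambda$ stretches of parent edges. Along a stretch, the baseline changes only at reflectors. By Step 8, after a firing in stage $s$, the next firing on that stretch can only be in stage $s+2^{\nu(s)}$, where $\nu$ is larger. So the route has at most $\lambda^2$ firings.

Now change $a_i$ or $\alpha_i$ so that $h_i$ increases by $\Delta\ge0$ at the given input. The change in $y_{o_i}$ is $\Delta$ times a sum over the paths from $b_i$ to $o_i$. Each path contributes the product of its weights and of the secant slopes of its units, which lie in $[0,1]$. The paths that use a chord contribute at most $2\cdot\omega\cdot2=\xi_0$ in absolute value.

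For the other paths, sum first inside each reflector. By (3), a reflector fires or not as it does at the baseline. If it does not fire, all its nodes have slope 1 with respect to its input. If it fires, their slopes lie in $\{1,0,-1/N,1/N^2\}$, and its end has slope $1/N^2$.

A node with slope $-1/N$ has value below $\tau_s-g_s/4$. A path can leave the reflector there only along a parent edge, into a unit (1) with threshold at least $\tau_s$. That unit is saturated and has secant slope zero. Hence all these grouped contributions are nonnegative.

The route itself contributes at least $\frac12\beta^\lambda N^{-2\lambda^2}=2\xi_0$. Therefore $y_{o_i}$ increases by at least $\xi_0\Delta$. With (2) and Step 7, this proves property 3 for any $\xi\le\xi_0\eta/(4N)$.

Finally, choose the $\alpha_j$ independently and uniformly from $\{1,2\}$. Switching $\alpha_i$ from 1 to 2 does not change $y_{o_i}$ at the start of $x_i$. At its end, it increases $y_{o_i}$ by at least $\xi_0\eta/(2N)$. So property 4 holds for $i$ with probability at least $1/2$.

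Fix a choice for which it holds for at least half of the indices. Keep these indices and set the other $a_j$ to zero. $\Box$

## 5 Conclusion

We have determined the margin capacity of path-norm-bounded ReLU networks on every graph, up to polylogarithmic factors, once the norm budget is at least $2^{C\log^3(2r)}$. As Zheng et al. (2019) suggested, the answer is a sum over basis paths. The dependency among paths decides how many bits each basis path can carry, and the $\ell_1$ path norm caps this number at about $\log V$.

The constants and logarithmic exponents are not optimized, and the lower bound is asymptotic in nature. Some lower limit on $V$ is necessary because of the width-independent bounds, but we do not know whether a limit polynomial in $r$ suffices. Shared weights and purely linear hidden units are also left open.

## Supplementary: Combinatorial Proofs

### Proof of Proposition 1

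An edge can be prepended to the first link of a chain, so levels do not increase along edges. Within a level, $n_v$ increases along edges and $1\le n_v<N$. This proves (1).

Two distinct paths from $u$ to $v$ force $k_u>k_v$. So if two edges enter $v$ from nodes $u,u'$ of its own level, the sets counted by $n_u$ and $n_{u'}$ are disjoint. Then $n_v>n_u+n_{u'}$, and the three numbers cannot have the same $\lfloor\log(\cdot)\rfloor$. This proves (2).

A chain of $k_v$ links gives $2^{k_v}$ paths. Conversely, paths within a level are determined by their endpoints. A path from $v$ is therefore determined by its final node and by the at most $k_v$ edges on which the level drops. This proves (3).

In a longest chain from $v$, the remaining links give $k_{v_i}\ge k_v-i$, and the first $i$ links give $k_v\ge i+k_{v_i}$. This proves (4). $\Box$

### Proof of Proposition 2

Process the rounds in order. We maintain classes of tokens, each located at a node of the current top level. Before round $j$, move every token of level at least $T_{j-1}$ that is not yet in a class to level $T_{j-1}$, using Proposition 1(4), and make it a singleton class.

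Each class chooses a chain from its node to level $T_j$, again by Proposition 1(4). In decreasing order of class size, accept a chain if it is vertex-disjoint from those already accepted. The accepted chains form the family of the round.

An accepted class follows its main path. A rejected class has a chain that meets the accepted chain of a class at least as large. It follows its own chain to a common node, continues along the accepted chain to its end, and merges with that class.

Every rejection at least doubles the size of a token's class, so each token is rejected at most $\lambda$ times. Finally, extend every token's path to a sink. $\Box$

### Forests with Many Leaves

The following is a variant of Corollary 2 of Daligault and Thomassé (2009).

**Lemma A.** *In an architecture with $U$ merge nodes, each non-source node can choose a parent among its in-neighbors so that at least $U/5$ non-source nodes are childless.*

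*Proof.* Choose parents $\pi(v)$ arbitrarily, and let $L$ non-source nodes be childless. Call $v$ *initial* if its parent is a source or has another child. Each initial node starts its own unbranched run, which ends at a leaf or at a branching node. So there are at most $2L$ initial nodes.

At least $U-2L$ merge nodes $v$ are not initial. Their parents are distinct non-source nodes, each with one child. For each such $v$, choose a second in-neighbor $\pi'(v)$.

On this set of parents, join $\pi(v)$ to $\pi'(v)$ whenever both belong to the set. Every subgraph has at most as many edges as vertices, so the graph is 3-colorable. Take an independent set $X$ of size at least $(U-2L)/3$, and redirect $v$ to $\pi'(v)$ whenever $\pi(v)\in X$. All nodes of $X$ become childless.

Finally, $\max\{L,(U-2L)/3\}\ge U/5$. $\Box$

### Counting Windows

**Lemma B.** *For any $h$-element subset of $\{1,\dots,2^\lambda\}$, at least $h/(\lambda+1)-1$ dyadic intervals contain two or more of its elements in each half.*

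*Proof.* Suppose a dyadic interval of length $2^j$ contains $h'$ elements and $A$ such intervals, possibly including itself. We show by induction that $h'\le(j+1)(A+1)$. This is clear for $j=0$.

If the interval itself qualifies, then $A=A_1+A_2+1$, where $A_1,A_2$ are the counts in its halves. Thus $h'\le j(A_1+1)+j(A_2+1)=j(A+1)$.

Otherwise one half has at most one element, and $h'\le1+j(A+1)\le(j+1)(A+1)$. $\Box$
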